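\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Loc}{\mathsf{Loc}}
\newcommand{\Prior}{\mathsf{Prior}}
\newcommand{\Clean}{\mathsf{Clean}}

\title{Removing Hessian Noise from Stochastic Newton Methods\\ by Reusing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic second-order methods avoid the Lipschitz constant of the gradient, but their sample complexity depends on the variance of the sampled Hessians. We show that this dependence disappears when samples may be reused. If a non-convex objective on $\R^d$ has an $L$-Lipschitz Hessian, initial gap $F_0$ and gradient variance $\sigma_g^2$, then an $\eps$-stationary point can be found from
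$d^{o(1)}\,\widetilde\cO\bigl((1+F_0\sqrt L\,\eps^{-3/2})(1+\sigma_g^2\eps^{-2})\bigr)$
samples. Nothing is assumed about Hessian noise or conditioning. Under the same assumptions, every single-pass method needs $\Omega(d)$ evaluations, even for constant accuracy. For a convex objective with a minimizer at distance at most $D$, we obtain error $\cO(\sigma_gD\log d/\sqrt n)$ from $n$ samples. This is optimal up to the logarithm, involves no smoothness or Lipschitz constant, and allows non-convex sampled losses. In contrast, without a bound on Hessian noise, second-order stationary points require $\Omega(d^{1/3})$ samples however they are reused. The upper bounds rest on a procedure that uses one batch to halve the information still missing about a good solution. They concern the number of samples, and the methods are not computationally efficient.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

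Consider the problem
\begin{equation}\label{Problem}
\min_{x\in\R^d} f(x):=\E_{\xi\sim\mathcal P}\bigl[f_\xi(x)\bigr],
\end{equation}
where $\mathcal P$ is known only through independent samples. A main reason to apply Newton's method to \eqref{Problem} is ill-conditioning. The complexity of cubic regularization \citep{NP06} involves the Lipschitz constant $L$ of the Hessian and does not involve the Lipschitz constant $L_g$ of the gradient.

\citet{CDJ25} retained this property with one sample per iteration. Up to logarithms and lower-order terms, their cubic Newton method with momentum uses
\begin{equation}\label{SourceRate}
F_0\cdot\cO\Bigl(\frac{L^{1/2}}{\eps^{3/2}}+\frac{L^{1/4}\sigma_h^{1/2}}{\eps^{7/4}}+\frac{L^{1/2}\sigma_g^2}{\eps^{7/2}}\Bigr)
\end{equation}
samples, where $\sigma_g^2$ and $\sigma_h^2$ bound the variances of the sampled gradients and Hessians. Conditioning returns through the middle term. In learning problems the Hessian of one loss is often far from the average Hessian, so $\sigma_h$ is of order $L_g$ or larger. The middle term is then no better than the complexity $F_0L^{1/4}L_g^{1/2}\eps^{-7/4}$ of accelerated first-order methods \citep{CDHS17}.

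Such a method looks at each sample once. When data are scarce, it is natural to keep the samples and count only how many were drawn. This raises the following question.
\begin{center}
\emph{Do ill-conditioning and Hessian noise increase the amount of data\\ that is needed, or only the work that must be done on it?}
\end{center}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llll}
\toprule
Reference & Samples, divided by $F_0$ & Further bounds & Access\\
\midrule
\citet{CM20} & $\frac{L_g}{\eps^2}+\frac{L^{1/2}\sigma_g^2}{\eps^{7/2}}+\cdots$ & $L_g$ & one pass\\
\citet{ACDFSS20} & $\frac{\sigma_g\sigma_h}{\eps^3}+\cdots$ & Hessian noise & one pass\\
\citet{CDJ25} & $\frac{L^{1/2}}{\eps^{3/2}}+\frac{L^{1/4}\sigma_h^{1/2}}{\eps^{7/4}}+\frac{L^{1/2}\sigma_g^2}{\eps^{7/2}}$ & Hessian noise & one pass\\
Theorem~\ref{ThNonconvex} & $d^{o(1)}\Bigl(\frac{L^{1/2}}{\eps^{3/2}}+\min\Bigl\{\frac{L^{1/2}\sigma_g^2}{\eps^{7/2}},\frac{\sigma_g\sigma_h}{\eps^3}\Bigr\}\Bigr)$ & none & reuse\\
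\bottomrule
\end{tabular}
\caption{Samples needed for $\|\nabla f\|\le\eps$ when $f$ has a Lipschitz Hessian and the gradient variance is bounded. Logarithms and initialization costs are omitted, and dots stand for further terms. The last row allows $\sigma_h=\infty$.}
\label{Table}
\end{table}

\subsection{Contributions}

Up to a factor that grows more slowly than any power of $d$, they affect only the work.

\begin{itemize}
\item \textbf{Non-convex objectives.} We remove the middle term of \eqref{SourceRate}, and the assumption behind it, for first-order stationarity (Theorem~\ref{ThNonconvex} and Table~\ref{Table}). The dimension enters through the factor $\exp(\cO(\sqrt{\log d\,\log\log d}))$.

\item \textbf{Convex objectives.} Convexity of $f$ and bounded gradient variance suffice for error $\cO(\sigma_gD\log d/\sqrt n)$ (Theorem~\ref{ThConvex}). No term involving $L$, $L_g$ or $\sigma_h$ remains, and the bound is optimal up to $\log d$.

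\item \textbf{Reuse is necessary.} On a class where our method needs $d^{o(1)}$ samples, every single-pass second-order method needs $\Omega(d)$ evaluations (Theorem~\ref{ThSinglePass}).

\item \textbf{Curvature is different.} The method of \citet{CDJ25} also reaches second-order stationarity. For this goal, dropping the assumption on Hessian noise costs $\Omega(d^{1/3})$ samples, even with reuse (Theorem~\ref{ThCurvature}).
\end{itemize}

The main idea is to let each batch produce a probability distribution over solutions. Given a prior $\pi$, we run a noisy averaging process on the batch, and take the law of its output as the next prior. The process may overfit, so a typical draw from this law may be useless. However, the law is close in relative entropy to that of the same process run on the true objective. Relative entropy is all that the next run needs from its prior, and it plays the role of the dimension there. A smaller dimension permits more noise, which makes the relative entropy smaller again. Once it is below a small constant, a typical draw is a good solution.

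\subsection{Related work}

\textbf{Second-order optimization.} \citet{ACDFSS20} showed that $\eps^{-3}$ is the optimal order of the number of queries when $\sigma_g$ and $\sigma_h$ are fixed. Further Hessian estimators with momentum were analyzed by \citet{YHWP25}. \citet{Chen26} allow samples to be revisited, but charge for every evaluation and assume smoothness of each loss. These bounds all depend polynomially on Hessian noise or on smoothness of the losses. With exact gradients one can use finite differences and pay a power of $d$, namely $\widetilde\cO(d^{1/3}F_0\sqrt L\,\eps^{-3/2}+d)$ gradient queries \citep{ABSZ25}.

\textbf{Convex optimization.} Accelerated stochastic Newton methods add terms in $\sigma_h$ and $L$ to the statistical error $\sigma_gD/\sqrt n$ \citep{Aga24,Aga26}. Our access model is the global oracle of \citet{Foster19}. They show that it reduces the dependence on smoothness to a logarithm when every $f_\xi$ is convex. Their proof uses the stability of regularized empirical risk minimization \citep{SSSS09}, and they ask whether convexity of the individual losses can be removed. Theorem~\ref{ThConvex} gives an excess risk bound without it, for a different estimator.

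\textbf{Origins of the tools.} Adding noise to permit data reuse is standard in adaptive data analysis \citep{Bassily16}. Applied directly to gradients, it costs a power of $d$. Our averaging process is stochastic localization \citep{Eldan13} with a modified drift. Its regret bound is a continuous-time form of the analysis of exponential weights with quadratic surrogate losses \citep{HEK18}. Comparing noisy trajectories through their gradient discrepancy is used by \citet{Negrea19}, and priors are learned recursively by \citet{Wu24}. We also use recursive regularization \citep{AZ18}, a homogeneous skew-symmetric embedding in the style of \citet{YTM94}, and the momentum of \citet{CO19}. To our knowledge, the iteration that drives the relative entropy to zero, and the resulting sample bounds, are new.

\section{Preliminaries}

\textbf{Notation.} Vector norms are Euclidean, matrix norms are spectral, and $\B$ is the closed unit ball. We write $A+\lambda$ for $A+\lambda I$, $\|Z\|_{L^2}$ for $(\E\|Z\|^2)^{1/2}$, and $\KL$ for relative entropy. The notation $\cO$ hides absolute constants. We fix $d\ge3$, a point $x_0$, and a positive bound $F_0\ge f(x_0)-f^\star$, where $f^\star=\inf f$. In the non-convex case we assume
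\begin{equation}\label{LipHess}
\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|,\qquad x,y\in\R^d.
\end{equation}

\subsection{Samples and noise}

A method that uses $n$ samples receives independent functions $f_{\xi_1},\dots,f_{\xi_n}$, together with positive upper bounds on the problem constants. It may process them in any measurable, randomized way. The losses are continuously differentiable in $x$ and jointly measurable. Our methods use only their gradients.

\begin{assumption}[gradient noise]\label{GNoise}
For every $x$, we have $\E\nabla f_\xi(x)=\nabla f(x)$ and $\E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma_g^2$.
\end{assumption}

A bound on Hessian noise is optional. If the losses are $C^2$ and $\E\|\nabla^2f_\xi(x)-\nabla^2f(x)\|^2\le\sigma_h^2$ for all $x$, we use this value of $\sigma_h$. Otherwise we put $\sigma_h=\infty$. In both cases, Minkowski's inequality shows that the noise $N_\xi=\nabla f_\xi-\nabla f$ satisfies
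\begin{equation}\label{Diff}
\|N_\xi(y)-N_\xi(x)\|_{L^2}\le\min\{2\sigma_g,\ \sigma_h\|y-x\|\}.
\end{equation}

Let $V$ be a bounded Borel vector field on a compact convex set $X$. A \emph{$\tau$-estimate} of $V$ is a jointly measurable random field $\hat V$, almost surely bounded on $X$, such that
\[
\E\|\hat V(z)-V(z)\|^2\le\tau^2\qquad\text{for each fixed }z\in X.
\]
For example, the average gradient of $b$ losses is a $(\sigma_g/\sqrt b)$-estimate of $\nabla f$. The definition says nothing about points chosen by looking at $\hat V$. This is the obstacle to reusing a batch.

\subsection{Averaging through a prior}

Fix a probability measure $\pi$ on $X$ and numbers $\lambda,S>0$. For a standard Brownian motion $W$, consider the process on $[0,S]$ with $\theta_0=0$ and
\begin{equation}\label{SDE}
d\theta_s=\Bigl(z_s-\frac1\lambda V(z_s)\Bigr)ds+dW_s,\qquad
z_s=\frac{\int x\,e^{\la\theta_s,x\ra-s\|x\|^2/2}\,d\pi(x)}{\int e^{\la\theta_s,x\ra-s\|x\|^2/2}\,d\pi(x)}\in X.
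\end{equation}
The vector $\theta_s/s$ is a noisy running average of gradient steps, and $z_s$ denoises it using the prior. The drift is bounded, so by Girsanov's theorem \eqref{SDE} has a weak solution that is unique in law. Define
\[
\Loc(\pi,V;\lambda,S):=\text{the law of }\ \bar z=\frac1S\int_0^Sz_s\,ds.
\]

\begin{lemma}\label{LemLoc}
\emph{(a)} For every probability measure $q$ on $X$, the process \eqref{SDE} satisfies
\[
\E\,\frac1S\int_0^S\!\!\int\Bigl[\la V(z_s),z_s-x\ra-\frac\lambda2\|z_s-x\|^2\Bigr]dq(x)\,ds\ \le\ \frac{\lambda\,\KL(q\|\pi)}{S}.
\]
\emph{(b)} If $\hat V$ is a $\tau$-estimate of $V$ that is independent of $\pi$, then
\[
\E\,\KL\bigl(\Loc(\pi,V;\lambda,S)\,\big\|\,\Loc(\pi,\hat V;\lambda,S)\bigr)\ \le\ \frac{S\tau^2}{2\lambda^2}.
\]
\end{lemma}

We call the run with $V$ \emph{ideal} and the run with $\hat V$ \emph{real}. The order of the arguments in (b) matters. This relative entropy evaluates $\hat V$ only along the ideal trajectory, which is independent of $\hat V$. Neither bound involves the dimension, the size of $V$, or its regularity. All proofs are in the appendix.

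\section{Main theoretical analysis}

Our Newton step reduces to a linear system with a skew-symmetric matrix. We first show how to solve such a system from few estimates, whatever its condition number.

\subsection{Linear systems from few estimates}\label{SecLinear}

For a dimension $p\ge3$, put
\begin{equation}\label{Constants}
m=\bigl\lceil\log_2\sqrt{10p}\,\bigr\rceil,\quad K=12m+28,\quad
k=2+\Bigl\lceil\sqrt{\tfrac{\log(50p)}{\log K}}\Bigr\rceil,\quad \Gamma_p=32K^{k+1}.
\end{equation}
Then $\Gamma_p=\exp(\cO(\sqrt{\log p\,\log\log p}))$.

\begin{theorem}\label{ThLinear}
Let $A\in\R^{p\times p}$ be unknown and skew-symmetric. Let $\tau>0$, $\lambda=\Gamma_p\tau$, $\delta\in(0,1)$, and let $c$ be a known vector with $\|c\|\le\lambda$. From $\cO(\Gamma_p\log(2/\delta))$ independent $\tau$-estimates of $z\mapsto Az$ on $\B$, one can produce $z\in\B$ such that, with probability at least $1-\delta$,
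\[
\|(A+\lambda)z-c\|\le\lambda/4.
\]
\end{theorem}

To describe the solver, let $\lambda_i=2^i\lambda$ for $0\le i\le m$ and $\Lambda=\lambda_m$. For $\|c\|\le\lambda_i$, define the residual
\[
R_{i,c}(z)=(A+\lambda_i)z-c.
\]
An estimate $\hat A$ gives the estimate $\hat R_{i,c}(z)=\hat A(z)+\lambda_iz-c$. We spend one estimate on a crude matrix $A_0$, the skew-symmetric part of the matrix with columns $\hat A(e_1),\dots,\hat A(e_p)$. With $\Pi_\B$ denoting projection onto $\B$, let
\[
\Clean_{i,c}(z)=\Pi_\B\bigl(z-(A_0+\Lambda)^{-1}\hat R_{i,c}(z)\bigr).
\]
Finally, set
\[
\rho_j=K^{j+1}\tau,\qquad J_j=p\,K^{k+1-j^2},\qquad 0\le j\le k.
\]

\begin{algorithm}[h]
\caption{$\Prior_j(i,c)$ is the law of the following point, given all the estimates used}
\label{AlgPrior}
\begin{algorithmic}[1]
\If{$j=0$}
\State Draw $z_m$ uniformly from $\B$.
\Else
\State Set $c_i=c$.
\For{$l=i,\dots,m$}
\State Form the measure $\pi_l=\Prior_{j-1}(l,c_l)$.\label{LinePrior}
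\State Draw $z_l\sim\Loc\bigl(\pi_l,\hat R_{l,c_l};\ \lambda_l,\ \lambda_l^2J_{j-1}/\rho_{j-1}^2\bigr)$.\label{LineLoc}
\State Set $c_{l+1}=c_l+\lambda_lz_l$.
\EndFor
\EndIf
\State \Return $\Clean_{i,c}(z_m)$.\label{LineClean}
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{AlgPrior}, disjoint groups of estimates are assigned in advance to lines~\ref{LinePrior} and~\ref{LineLoc} for each $l$, and to line~\ref{LineClean}. Each group serves all possible values of $c_l$. Note that $\|c_l\|\le\lambda_l$ throughout.

\begin{lemma}\label{LemPrior}
Condition on $A_0$ and suppose that $\|A_0-A\|\le\Lambda$. Fix $j\le k$, $i\le m$ and $c$ with $\|c\|\le\lambda_i$. Then $\pi=\Prior_j(i,c)$ uses at most $K^j$ estimates. Moreover, there is a probability measure $q$, depending on $A$ and on these estimates, such that
\[
\E\int\|R_{i,c}(x)\|^2\,dq(x)\le\rho_j^2\qquad\text{and}\qquad\E\,\KL(q\|\pi)\le J_j.
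\]
\end{lemma}

The error and the number of estimates grow like $K^j$, while the relative entropy falls like $K^{-j^2}$. This explains the choice of $k$. The loop over $l$ is needed because Lemma~\ref{LemLoc} requires a comparator with small residual, and returns only a point close to the solution. The loop and the final step turn a small distance back into a small residual.

\subsection{Non-convex rates}

Let $\Gamma=\Gamma_{2d+1}$ and choose
\begin{equation}\label{Params}
\begin{gathered}
\lambda=\frac\eps4,\quad\tau=\frac\lambda\Gamma,\quad r=\sqrt{\frac\tau{2L}},\quad\nu=\min\{2\sigma_g,\sigma_hr\},\quad\alpha=\frac\nu{2\sigma_g},\quad\zeta=\frac\lambda{200},\\
T=\Bigl\lceil\frac{1000F_0}{\lambda r}\Bigr\rceil,\quad b_0=\Bigl\lceil\frac{\sigma_g^2}{\zeta^2}\Bigr\rceil,\quad b_g=\Bigl\lceil\frac{5\nu\sigma_g}{\zeta^2}\Bigr\rceil,\quad b_h=\Bigl\lceil\frac{16\nu^2}{\tau^2}\Bigr\rceil.
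\end{gathered}
\end{equation}
At a point $x$ with gradient estimate $g$, put $H=r\nabla^2f(x)$ and define
\begin{equation}\label{Embedding}
A(v,u,\omega)=\bigl(Hu,\ -Hv-\omega g,\ \la g,u\ra\bigr),\qquad c=(0,0,\lambda),
\end{equation}
on $\R^d\times\R^d\times\R$. The map $A$ is skew-symmetric even when $H$ is indefinite. We estimate it by replacing each product $Hw$ with
\begin{equation}\label{Hhat}
\hat H(w)=\frac1{b_h}\sum_{j=1}^{b_h}\bigl[\nabla f_{\xi_j}(x+rw)-\nabla f_{\xi_j}(x)\bigr].
\end{equation}
By \eqref{LipHess} and \eqref{Diff}, $\|\hat H(w)-Hw\|_{L^2}\le\nu/\sqrt{b_h}+Lr^2/2\le\tau/2$ for $w\in\B$. Hence each fresh batch gives a $\tau$-estimate of $A$.

An approximate solution of the system yields either a nearly stationary point or a descent step.

\begin{lemma}\label{LemStep}
Let $z=(v,u,\omega)\in\B$ satisfy $\|(A+\lambda)z-c\|\le\lambda/4$, and put $e=g-\nabla f(x)$. Then
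\begin{align*}
\omega\ge\tfrac12&\quad\Longrightarrow\quad\|\nabla f(x+rv/\omega)\|\le3\lambda+\|e\|,\\
\omega<\tfrac12&\quad\Longrightarrow\quad f(x-ru/5)\le f(x)-r\lambda/50+r\|e\|/5.
\end{align*}
\end{lemma}

\begin{algorithm}[h]
\caption{Newton method with momentum and data reuse}
\label{AlgMain}
\begin{algorithmic}[1]
\State Let $g_0$ be the average of $\nabla f_\xi(x_0)$ over $b_0$ samples.
\For{$t=0,\dots,T-1$}
\State Form \eqref{Embedding} at $(x_t,g_t)$.
\State Get $(v,u,\omega)$ from Theorem~\ref{ThLinear}, with $\delta=\frac1{10T}$ and fresh batches \eqref{Hhat}.
\If{$\omega\ge1/2$}
\State $y_t=x_t+rv/\omega$ and $x_{t+1}=x_t$.
\Else
\State $y_t=x_t$ and $x_{t+1}=x_t-ru/5$.
\EndIf
\State $g_{t+1}=(1-\alpha)g_t+\frac1{b_g}\sum_\xi\bigl[\nabla f_\xi(x_{t+1})-(1-\alpha)\nabla f_\xi(x_t)\bigr]$, over $b_g$ fresh samples.
\EndFor
\State \Return $x_{out}$, chosen uniformly from $y_0,\dots,y_{T-1}$.
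\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{ThNonconvex}
Let \eqref{LipHess} and Assumption~\ref{GNoise} hold, and put $T_0=F_0\sqrt L/\eps^{3/2}$. Algorithm~\ref{AlgMain} returns a point with $\|\nabla f(x_{out})\|\le\eps$ with probability at least $3/4$. It uses at most
\[
\cO\bigl(\Gamma^4\log(2+T_0)\bigr)\cdot\Bigl(1+\frac{\sigma_g^2}{\eps^2}+\frac{F_0\sqrt L}{\eps^{3/2}}+F_0\min\Bigl\{\frac{\sqrt L\,\sigma_g^2}{\eps^{7/2}},\ \frac{\sigma_g\sigma_h}{\eps^3}\Bigr\}\Bigr)
\]
samples, where $\Gamma^4=\exp(\cO(\sqrt{\log d\,\log\log d}))$ and $\sigma_h=\infty$ is allowed.
\end{theorem}

In particular, when $\sigma_g\le\eps$, the number of samples is within the first factor of the iteration bound for exact cubic Newton. This holds however noisy the Hessians are and however large $\|\nabla^2f\|$ is.

\subsection{The convex case}

For convex objectives the function value can be passed from one run to the next, so the inner loop of Algorithm~\ref{AlgPrior} is unnecessary. Suppose that $f$ has a minimizer $x^\star$ with $\|x^\star-x_0\|\le D$. Let $N=\lceil\log_2(64d)\rceil$, and split $n=Nb$ samples into $N$ batches with average gradients $G_1,\dots,G_N$. Put $\tau=\sigma_g/\sqrt b$ and $\lambda=\tau\sqrt N/D$. Let $\pi_0$ be uniform on the ball $X=x_0+2D\B$, and iterate
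\begin{equation}\label{ConvexAlg}
\pi_{j+1}=\Loc\bigl(\pi_j,\ G_{j+1}+\lambda(\,\cdot-x_0);\ \lambda,\ S_j\bigr),\qquad S_j=\frac{\lambda^2d}{2^j\tau^2},\qquad 0\le j<N.
\end{equation}

\begin{theorem}\label{ThConvex}
Let $f$ be convex and differentiable, and let Assumption~\ref{GNoise} hold. With probability at least $3/4$, a draw $x_{out}\sim\pi_N$ satisfies
\[
f(x_{out})-f^\star\le\frac{16\,\lceil\log_2(64d)\rceil\,\sigma_gD}{\sqrt n}.
\]
\end{theorem}

The rate is optimal up to the logarithm, by the usual two-point argument. In one coordinate, take $f_\xi(x)=\sigma_gx^2/(2D\sqrt n)+\xi x$ with $\xi\sim\mathcal N(\pm\sigma_g/(2\sqrt n),\sigma_g^2)$. Under one of the two laws, any test for the sign errs with probability greater than $0.3$. An output with the wrong sign has error at least $\sigma_gD/(8\sqrt n)$.

\section{Lower bounds}

Call a method \emph{single-pass} if it repeatedly chooses finitely many points based on the past, draws a fresh sample, observes the value, gradient and Hessian of that sample at those points, and discards it. Each point counts as one evaluation. This covers the earlier methods in Table~\ref{Table}, as well as online variance reduction with several points per sample.

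\begin{theorem}\label{ThSinglePass}
Let $d$ be sufficiently large and let $\sigma_g>0$. For every single-pass method making at most $d/2-2$ evaluations, there is a problem satisfying \eqref{LipHess} and Assumption~\ref{GNoise}, with $L=F_0=1$, on which $\|\nabla f(x_{out})\|>1/3$ with probability at least $4/5$.
\end{theorem}

For $\sigma_g\le1$, Theorem~\ref{ThNonconvex} solves all these problems with $d^{o(1)}$ samples. The next result shows that it cannot be extended to approximate local minima.

\begin{theorem}\label{ThCurvature}
There are absolute constants $L,\sigma_g,\eps>0$ with the following property for all sufficiently large $d$. For every method with unrestricted access to $n\le d^{1/3}/20$ samples, there is a problem satisfying \eqref{LipHess} and Assumption~\ref{GNoise}, with $F_0=1$, on which
\[
\Pr\bigl(\|\nabla f(x_{out})\|\le\eps\ \text{ and }\ \lambda_{\min}(\nabla^2f(x_{out}))\ge-\sqrt{L\eps}\,\bigr)\le1/10.
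\]
\end{theorem}

\section{Discussion and Limitations}

\textbf{Computation.} The priors are laws of diffusions, and \eqref{SDE} can depend on events of exponentially small prior probability. We give no efficient implementation. It remains to be seen how much of the gain is available with polynomially many evaluations.

\textbf{Dimension.} We have not shown that the factors depending on $d$ are necessary. The constants in $\Gamma$ are large, so Theorem~\ref{ThNonconvex} is an asymptotic statement. A polylogarithmic version of Theorem~\ref{ThLinear} would carry over to it directly.

\textbf{The remaining terms.} For fixed $\sigma_h$ and $\eps\to0$, we do not improve the exponent $3$. The gain is that the bound stays finite as $\sigma_h$ and $L_g$ grow. We prove near-optimality in the convex case, but give no matching lower bound in $\eps$ for the non-convex case with reuse.

\section{Conclusion}

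When samples can be reused, ill-conditioning and Hessian noise cost at most a factor $d^{o(1)}$ in the number of samples, both for convex minimization and for finding stationary points under a Lipschitz Hessian. Single-pass methods cannot achieve this, and no method can achieve it for second-order stationarity.

\begin{thebibliography}{99}\small

\bibitem[Adil et~al.(2025)]{ABSZ25} D.~Adil, B.~Bullins, A.~Sidford, and C.~Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.

\bibitem[Agafonov et~al.(2024)]{Aga24} A.~Agafonov, D.~Kamzolov, A.~Gasnikov, A.~Kavis, K.~Antonakopoulos, V.~Cevher, and M.~Tak\'a\v{c}. Advancing the lower bounds: An accelerated, stochastic, second-order method with optimal adaptation to inexactness. \emph{ICLR}, 2024.

\bibitem[Agafonov et~al.(2026)]{Aga26} A.~Agafonov, A.~Ashabokov, D.~Kamzolov, A.~D'yakonov, A.~Gasnikov, and M.~Tak\'a\v{c}. Matching the lower bounds: Stochastic contracting cubic Newton and its optimal acceleration. arXiv:2610.11693, 2026.

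\bibitem[Allen-Zhu(2018)]{AZ18} Z.~Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.

\bibitem[Arjevani et~al.(2020)]{ACDFSS20} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, A.~Sekhari, and K.~Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. \emph{COLT}, 2020.

\bibitem[Bassily et~al.(2016)]{Bassily16} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.

\bibitem[Braverman et~al.(2020)]{BHSW20} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.

\bibitem[Carmon et~al.(2017)]{CDHS17} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. ``Convex until proven guilty'': Dimension-free acceleration of gradient descent on non-convex functions. \emph{ICML}, 2017.

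\bibitem[Chayti et~al.(2025)]{CDJ25} E.~M. Chayti, N.~Doikov, and M.~Jaggi. Improving stochastic cubic Newton with momentum. \emph{AISTATS}, 2025. arXiv:2410.19644.

\bibitem[Chen et~al.(2026)]{Chen26} Q.~Chen, W.~Wu, H.~Zhang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.

\bibitem[Cutkosky and Mehta(2020)]{CM20} A.~Cutkosky and H.~Mehta. Momentum improves normalized SGD. \emph{ICML}, 2020.

\bibitem[Cutkosky and Orabona(2019)]{CO19} A.~Cutkosky and F.~Orabona. Momentum-based variance reduction in non-convex SGD. \emph{NeurIPS}, 2019.

\bibitem[Eldan(2013)]{Eldan13} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis}, 23:532--569, 2013.

\bibitem[Foster et~al.(2019)]{Foster19} D.~J. Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and B.~Woodworth. The complexity of making the gradient small in stochastic convex optimization. \emph{COLT}, 2019.

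\bibitem[Negrea et~al.(2019)]{Negrea19} J.~Negrea, M.~Haghifam, G.~K. Dziugaite, A.~Khisti, and D.~M. Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. \emph{NeurIPS}, 2019.

\bibitem[Nesterov and Polyak(2006)]{NP06} Y.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Mathematical Programming}, 108:177--205, 2006.

\bibitem[Shalev-Shwartz et~al.(2009)]{SSSS09} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Stochastic convex optimization. \emph{COLT}, 2009.

\bibitem[van der Hoeven et~al.(2018)]{HEK18} D.~van der Hoeven, T.~van Erven, and W.~Kot{\l}owski. The many faces of exponential weights in online learning. \emph{COLT}, 2018.

\bibitem[Wu et~al.(2024)]{Wu24} Y.-S. Wu, Y.~Zhang, B.-E. Ch\'erief-Abdellatif, and Y.~Seldin. Recursive PAC-Bayes: A frequentist approach to sequential prior updates with no information loss. \emph{NeurIPS}, 2024.

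\bibitem[Yang et~al.(2025)]{YHWP25} Y.~Yang, C.~He, X.~Wang, and Z.~Peng. Faster stochastic cubic regularized Newton methods with momentum. arXiv:2507.13003, 2025.

\bibitem[Ye et~al.(1994)]{YTM94} Y.~Ye, M.~J. Todd, and S.~Mizuno. An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. \emph{Mathematics of Operations Research}, 19:53--67, 1994.

\end{thebibliography}

\appendix

\section{Preliminaries}

We use the chain rule and the data processing inequality for relative entropy, together with three classical facts.

\begin{itemize}
\item \emph{Donsker--Varadhan.} For bounded measurable $h$, we have $\log\int e^h\,d\pi\ge\int h\,dq-\KL(q\|\pi)$.

\item \emph{Pinsker.} For every event $E$, we have $\pi(E)\le q(E)+\sqrt{\KL(q\|\pi)/2}$. For random measures, Jensen's inequality then gives
\begin{equation}\label{Pinsker}
\E\,\pi(E)\le\E\,q(E)+\sqrt{\E\,\KL(q\|\pi)/2}.
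\end{equation}

\item \emph{Girsanov.} For a bounded Borel drift $a$, the equation $d\theta_s=a(s,\theta_s)ds+dW_s$ with $\theta_0=0$ determines a unique path law $P_a$ on $[0,S]$. For two such drifts,
\begin{equation}\label{Girsanov}
\KL(P_a\|P_{a'})=\frac12\,\E_{P_a}\int_0^S\|a(s,\theta_s)-a'(s,\theta_s)\|^2\,ds.
\end{equation}
The Girsanov density also shows that $P_a$ depends measurably on any parameter in which $a$ is jointly measurable.
\end{itemize}

If $A$ is skew-symmetric and $\mu\ge0$, then
\begin{equation}\label{Skew}
\la Aw,w\ra=0\qquad\text{and}\qquad\|(A+\mu)w\|^2=\|Aw\|^2+\mu^2\|w\|^2.
\end{equation}

\section{Proofs of the upper bounds}

\subsection{Proof of Lemma~\ref{LemLoc}}

(a) Let $\Phi(s,\theta)=\log\int e^{\la\theta,x\ra-s\|x\|^2/2}\,d\pi(x)$. Under the corresponding tilt of $\pi$, the mean is $\nabla_\theta\Phi$, the covariance is $\nabla_\theta^2\Phi$, and the second moment is $-2\partial_s\Phi$. Therefore
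\[
\partial_s\Phi+\tfrac12\Delta_\theta\Phi=-\tfrac12\|\nabla_\theta\Phi\|^2.
\]
Write $a_s=z_s-V(z_s)/\lambda$. We have $\Phi(0,0)=0$, and $z_s=\nabla_\theta\Phi(s,\theta_s)$ is bounded. It\^o's formula gives
\[
\E\,\Phi(S,\theta_S)=\E\int_0^S\Bigl[\la a_s,z_s\ra-\tfrac12\|z_s\|^2\Bigr]ds.
\]
Since $\E\theta_S=\E\int_0^Sa_s\,ds$, the Donsker--Varadhan inequality gives
\[
\E\,\Phi(S,\theta_S)\ge\E\int_0^S\!\!\int\Bigl[\la a_s,x\ra-\tfrac12\|x\|^2\Bigr]dq(x)\,ds-\KL(q\|\pi).
\]
The claim follows by subtracting and using
\[
\la a_s,x-z_s\ra-\tfrac12\|x\|^2+\tfrac12\|z_s\|^2=\tfrac1\lambda\la V(z_s),z_s-x\ra-\tfrac12\|z_s-x\|^2.
\]

(b) In both runs, $\bar z$ is the same function of the path $\theta$. For fixed $\hat V$, data processing and \eqref{Girsanov} bound the relative entropy by
\[
\frac1{2\lambda^2}\,\E_{\rm ideal}\int_0^S\|\hat V(z_s)-V(z_s)\|^2\,ds.
\]
The ideal law does not depend on $\hat V$. Taking the expectation over $\hat V$ and applying Tonelli's theorem proves the claim. \qed

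\subsection{From distance to residual}

\begin{lemma}\label{LemClean}
Suppose that $\|A_0-A\|\le\Lambda$ and $\|c\|\le\lambda_i$. Write $R=R_{i,c}$, and let $\hat A$ be the estimate used by $\Clean_{i,c}$. For all $z\in\B$ and $y\in\R^p$,
\[
\|R(\Clean_{i,c}(z))\|\le4\|R(y)\|+8\Lambda\|z-y\|+4\|\hat A(z)-Az\|.
\]
\end{lemma}

\begin{proof}
Put $P=(A_0+\Lambda)^{-1}$ and $M=A+\lambda_i$. By \eqref{Skew}, $\|P\|\le1/\Lambda$ and $\|(A_0+\lambda_i)P\|\le1$. Since $P$ commutes with $A_0$, both $\|MP\|$ and $\|PM\|$ are at most $2$. Also $I-MP=EP$, where $E=A_0-A+\Lambda-\lambda_i$ has norm at most $2\Lambda$. For $z^+=z-P\hat R_{i,c}(z)$, we have
\[
R(z^+)=EP\bigl[R(y)+M(z-y)\bigr]-MP\bigl(\hat A(z)-Az\bigr).
\]
Hence $\|R(z^+)\|\le2\|R(y)\|+4\Lambda\|z-y\|+2\|\hat A(z)-Az\|$.

It remains to show that projection at most doubles the residual. Suppose that $\|z^+\|>1$, and let $\beta=1/\|z^+\|$. Then $R(\beta z^+)=\beta R(z^+)-(1-\beta)c$. By \eqref{Skew}, $\lambda_i\|z^+\|\le\|Mz^+\|\le\lambda_i+\|R(z^+)\|$. Thus
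\[
(1-\beta)\|c\|\le(\|z^+\|-1)\lambda_i\le\|R(z^+)\|.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{LemPrior}}

We use induction on $j$, simultaneously for all admissible $(i,c)$. The measures $q$ constructed below are measurable in $c$. The zero $z^\star$ of $R_{i,c}$ lies in $\B$, by \eqref{Skew}.

\textbf{Base case.} One estimate is used. Let $\beta=\tau/\Lambda$, and let $q$ be the law of $\Clean_{i,c}(z)$ for $z$ uniform on $(1-\beta)z^\star+\beta\B\subseteq\B$. By data processing,
\[
\KL(q\|\pi)\le p\log(\Lambda/\tau)=p\log(2^m\cdot32K^{k+1})\le pK(k+2)\le pK^{k+1}=J_0.
\]
Since $\|z-z^\star\|\le2\beta$, Lemma~\ref{LemClean} with $y=z^\star$ bounds the $L^2$ norm of the residual by $16\tau+4\tau\le\rho_0$.

\textbf{The ideal procedure.} Assume the claim for $j$. Then $\Prior_{j+1}$ uses at most $(m+1)(K^j+1)+1\le K^{j+1}$ estimates. Modify its outermost loop by replacing $\hat R_{l,c_l}$ with $R_{l,c_l}$ in line~\ref{LineLoc}. Leave everything else unchanged, including the recursive calls and $\Clean$. Let $q$ be the law of the output of this ideal procedure, given the estimates.

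The ideal procedure never uses the estimates assigned to line~\ref{LineLoc} of the outermost loop. Furthermore, its vector $c_l$ is independent of the estimates assigned to stage $l$, and its point $z_m$ is independent of the estimate used by the final $\Clean$.

\textbf{Relative entropy.} Apply the chain rule to $(z_i,\dots,z_m)$, with the estimates fixed. For a given history, the ideal and real procedures have the same $c_l$ and the same prior $\pi_l$. Histories are averaged under the ideal law, so Lemma~\ref{LemLoc}(b) applies at each stage, with $S=\lambda_l^2J_j/\rho_j^2$. Both procedures apply the same final map. Therefore
\[
\E\,\KL(q\|\pi)\le(m+1)\frac{J_j\tau^2}{2\rho_j^2}\le J_jK^{-2j-1}=J_{j+1}.
\]

\textbf{Distance at one stage.} From now on, all random variables belong to the ideal procedure. Write $R_l=R_{l,c_l}$, and let $z_l^\star$ be its zero. Conditionally on $c_l$, the induction hypothesis provides a measure $q_l$ for the prior $\pi_l$. Draw $x\sim q_l$, conditionally independently of the run at stage $l$. By \eqref{Skew}, for every $z$,
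\[
\la R_l(z),z-x\ra-\frac{\lambda_l}2\|z-x\|^2=\frac{\|\lambda_l(z-x)+R_l(x)\|^2-\|R_l(x)\|^2}{2\lambda_l}.
\]
The right-hand side is convex in $z$. Lemma~\ref{LemLoc}(a) and Jensen's inequality give
\[
\E\|\lambda_l(z_l-x)+R_l(x)\|^2\le\rho_j^2+2\lambda_l^2J_j/S=3\rho_j^2.
\]
We have
\[
\lambda_l(z_l-z_l^\star)=\bigl[\lambda_l(z_l-x)+R_l(x)\bigr]-A(x-z_l^\star),
\]
and $\|A(x-z_l^\star)\|\le\|R_l(x)\|$ by \eqref{Skew}. Hence
\begin{equation}\label{Distance}
\lambda_l\|z_l-z_l^\star\|_{L^2}\le(\sqrt3+1)\rho_j\le3\rho_j.
\end{equation}

\textbf{Residual of the output.} For $l<m$, the relations $\lambda_{l+1}=2\lambda_l$ and $c_{l+1}=c_l+\lambda_lz_l$ imply
\[
(A+\lambda_{l+1})(z_{l+1}^\star-z_l^\star)=\lambda_l(z_l-z_l^\star).
\]
Replacing $\lambda_{l+1}$ with the smaller number $\lambda_i$ cannot increase the norm of the left-hand side, by \eqref{Skew}. Since $R_{i,c}(z_i^\star)=0$, telescoping and \eqref{Distance} give $\|R_{i,c}(z_m^\star)\|_{L^2}\le3m\rho_j$. Now use Lemma~\ref{LemClean} with $y=z_m^\star$, and \eqref{Distance} with $l=m$:
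\[
\|R_{i,c}(\Clean_{i,c}(z_m))\|_{L^2}\le12m\rho_j+24\rho_j+4\tau\le K\rho_j=\rho_{j+1}.
\]
This completes the induction. \qed

\subsection{Proof of Theorem~\ref{ThLinear}}

Taking the skew-symmetric part does not increase the Frobenius norm, so $\E\|A_0-A\|_F^2\le p\tau^2$. With probability at least $9/10$, we therefore have $\|A_0-A\|\le\sqrt{10p}\,\tau\le\Lambda$.

By \eqref{Constants}, $k^2-k-1\ge\log(50p)/\log K$, and hence $J_k\le1/50$. Draw $z\sim\Prior_k(0,c)$. Lemma~\ref{LemPrior}, Markov's inequality and \eqref{Pinsker} give
\[
\Pr\bigl(\|R_{0,c}(z)\|>4\rho_k\bigr)\le\tfrac1{10}+\tfrac1{16}+\tfrac1{10}<\tfrac12.
\]

Repeat the whole construction independently $a=\lceil\log_2(2/\delta)\rceil$ times. With probability at least $1-\delta/2$, one of the candidates has residual at most $4\rho_k$.

Take $a'=\lceil8\log(2a/\delta)\rceil$ further estimates, and score each candidate by the median of the values $\|\hat R_{0,c}(z)\|$. Each value is within $2\tau$ of $\|R_{0,c}(z)\|$ with probability at least $3/4$. By Hoeffding's inequality, all scores have this accuracy except with probability $ae^{-a'/8}\le\delta/2$. The candidate with the smallest score then has residual at most
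\[
4\rho_k+4\tau\le8\rho_k=\lambda/4.
\]
The number of estimates is at most $a(K^k+1)+a'$. \qed

\subsection{Non-convex convergence}

\begin{proof}[Proof of Lemma~\ref{LemStep}]
The three blocks of the residual, together with $\|z\|\le1$, give
\[
\|Hu\|\le\tfrac54\lambda,\qquad\|Hv+\omega g\|\le\tfrac54\lambda,\qquad\la g,u\ra\ge\bigl(\tfrac34-\omega\bigr)\lambda.
\]
Recall that $Lr^2=\tau/2$ and $\tau\le\lambda/2$. If $\omega\ge1/2$, the step $rv/\omega$ has length at most $2r$. By \eqref{LipHess},
\[
\|\nabla f(x+rv/\omega)\|\le\|g+Hv/\omega\|+\|e\|+2Lr^2\le\tfrac52\lambda+\|e\|+\tau\le3\lambda+\|e\|.
\]
If $\omega<1/2$, then $\la g,u\ra\ge\lambda/4$. The second-order Taylor bound gives
\begin{align*}
f(x-ru/5)-f(x)&\le-\frac r5\la\nabla f(x),u\ra+\frac r{50}\la Hu,u\ra+\frac{Lr^3}{750}\\
&\le r\Bigl(-\frac\lambda{20}+\frac{\|e\|}5+\frac\lambda{40}+\frac\tau{1500}\Bigr)\le r\Bigl(-\frac\lambda{50}+\frac{\|e\|}5\Bigr).\qedhere
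\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThNonconvex}]
\textbf{Momentum error.} Let $e_t=g_t-\nabla f(x_t)$. Then
\[
e_{t+1}=(1-\alpha)e_t+\frac1{b_g}\sum_\xi\Bigl[\alpha N_\xi(x_{t+1})+(1-\alpha)\bigl(N_\xi(x_{t+1})-N_\xi(x_t)\bigr)\Bigr].
\]
The solver always returns a point of $\B$, so $\|x_{t+1}-x_t\|\le r$. Given the past, the summands are independent and centered. By \eqref{Diff}, each has $L^2$ norm at most $\alpha\sigma_g+\nu=3\nu/2$. Thus
\[
\E\|e_{t+1}\|^2\le(1-\alpha)\E\|e_t\|^2+\frac{9\nu^2}{4b_g}\le(1-\alpha)\E\|e_t\|^2+\alpha\zeta^2.
\]
Since $\E\|e_0\|^2\le\zeta^2$, we have $\E\|e_t\|^2\le\zeta^2$ for all $t$.

\textbf{Success probability.} Let $\mathcal E$ be the event that all $T$ solver calls succeed, so that $\Pr(\mathcal E)\ge9/10$. Let $T_1$ count the iterations with $\omega<1/2$. On $\mathcal E$, summing Lemma~\ref{LemStep} gives
\[
\frac{r\lambda}{50}\,T_1\le F_0+\frac r5\sum_{t<T}\|e_t\|.
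\]
Consequently,
\[
\frac{\E[T_1\mathbf 1_{\mathcal E}]}T\le\frac{50F_0}{\lambda rT}+\frac{10\zeta}\lambda\le\frac1{10}.
\]
Let $t$ be the uniformly chosen output index. If $\mathcal E$ holds, iteration $t$ has $\omega\ge1/2$, and $\|e_t\|\le\lambda$, then $\|\nabla f(y_t)\|\le4\lambda=\eps$. The probability of failure is at most $\frac1{10}+\frac1{10}+\zeta^2/\lambda^2<\frac14$.

\textbf{Number of samples.} Since $\nu^2\le2\sigma_g\nu$, one iteration uses
\[
b_g+\cO\bigl(\Gamma\log(2T)\bigr)b_h=\cO\bigl(\Gamma^3\log(2T)\bigr)\Bigl(1+\frac{\sigma_g\nu}{\eps^2}\Bigr)
\]
samples. From $1/r=\sqrt{8\Gamma L/\eps}$, we obtain $T=\cO(1+\sqrt\Gamma\,T_0)$ and
\[
\frac{T\sigma_g\nu}{\eps^2}=\cO\Bigl(\frac{\sigma_g^2}{\eps^2}+\frac{F_0\sigma_g}{\eps^3}\min\Bigl\{\sigma_g\sqrt{\frac{\Gamma L}\eps},\ \sigma_h\Bigr\}\Bigr).
\]
Add $b_0$ and use $\log(2T)=\cO(\sqrt\Gamma\log(2+T_0))$.
\end{proof}

\subsection{Convex case}

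\begin{proof}[Proof of Theorem~\ref{ThConvex}]
Let $\phi(x)=f(x)+\frac\lambda2\|x-x_0\|^2$. Its gradient is continuous, and hence bounded on $X$. Strong convexity gives
\begin{equation}\label{Strong}
\phi(z)-\phi(x)\le\la\nabla\phi(z),z-x\ra-\tfrac\lambda2\|z-x\|^2.
\end{equation}
Let $q_0$ be uniform on $x^\star+D\B\subseteq X$, and define
\[
q_{j+1}=\Loc(\pi_j,\nabla\phi;\lambda,S_j).
\]
Thus each ideal run starts from the real prior $\pi_j$. We have $\KL(q_0\|\pi_0)=d\log2\le d$. Batch $j+1$ is independent of $\pi_j$, so Lemma~\ref{LemLoc}(b) and the choice of $S_j$ give
\begin{equation}\label{Halving}
\E\,\KL(q_j\|\pi_j)\le2^{-j}d,\qquad0\le j\le N.
\end{equation}

For $1\le j<N$, apply Lemma~\ref{LemLoc}(a) with $q=q_j$, conditionally on the first $j$ batches. By \eqref{Strong}, \eqref{Halving} and convexity of $\phi$,
\[
\E\int\phi\,dq_{j+1}\le\E\int\phi\,dq_j+\frac{\lambda\,2^{-j}d}{S_j}=\E\int\phi\,dq_j+\frac{\tau^2}\lambda.
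\]
For $j=0$, the measure $q_0$ has mean $x^\star$ and total variance at most $D^2$. Hence the $q_0$-average of the integrand in Lemma~\ref{LemLoc}(a) is at least
\[
\la\nabla\phi(z),z-x^\star\ra-\tfrac\lambda2\|z-x^\star\|^2-\tfrac\lambda2D^2\ \ge\ \phi(z)-f^\star-\lambda D^2.
\]
It follows that $\int\phi\,dq_1\le f^\star+\lambda D^2+\tau^2/\lambda$. Summing over the rounds and using $f\le\phi$, we get
\[
\E\int(f-f^\star)\,dq_N\le\lambda D^2+\frac{N\tau^2}\lambda=\frac{2N\sigma_gD}{\sqrt n}.
\]
By Markov's inequality, the set where $f-f^\star>16N\sigma_gD/\sqrt n$ has expected $q_N$-measure at most $1/8$. By \eqref{Halving}, $\E\,\KL(q_N\|\pi_N)\le1/64$. Inequality \eqref{Pinsker} bounds the expected $\pi_N$-measure of this set by $1/8+1/\sqrt{128}<1/4$.
\end{proof}

\section{Proofs of the lower bounds}

\subsection{Proof of Theorem~\ref{ThSinglePass}}

We reduce the oracle to matrix--vector products with a Wishart matrix, the hard distribution used by \citet{BHSW20}.

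\textbf{Matrix--vector products.} Let $\ell=\lfloor d/2\rfloor$ and $M=GG^\top$, where $G\in\R^{d\times\ell}$ is standard Gaussian. Consider a method that makes at most $\ell-1$ adaptive products with $M$. After conditioning on its randomness, orthonormalizing and padding, we may assume that it queries orthonormal vectors $v_1,\dots,v_\ell$ whose span contains its output.

After $j$ queries, reveal $G^\top v_1,\dots,G^\top v_j$ and the action of $G$ on their span $U_j$. This determines all the answers so far. By successive Gaussian conditioning, the block of $G$ between $\{v_1,\dots,v_j\}^\perp$ and $U_j^\perp$ remains standard Gaussian. The squared distance from $G^\top v_{j+1}$ to $U_j$ is therefore conditionally $\chi^2_{\ell-j}$. With $V=(v_1,\dots,v_\ell)$, the determinant of $V^\top MV$ is the product of these squared distances. It is positive almost surely, and its law does not depend on the method.

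Hence there are $C,\mu>0$, depending only on $d$, such that with probability at least $0.9$ we have $\|M\|\le C$ and $V^\top MV\succeq\mu I$. On this event, $\|Mx_{out}\|\ge\mu\|x_{out}\|$. Also, $\ker M$ is a uniformly random subspace of dimension at least $d/2$. For large $d$, the projection of $e_1$ onto it has norm at least $1/2$ with probability at least $0.95$.

Put $Q(x)=\frac2\mu\la Mx,x\ra$, and let $f(x)=Q(x)+\sin\la e_1,x\ra$ up to an additive constant. Then $L=F_0=1$ are valid bounds. Suppose that both events above hold. If $\|x_{out}\|\ge1/2$, then $\|\nabla f(x_{out})\|\ge2-1$. Otherwise, projecting the gradient onto $\ker M$ gives $\|\nabla f(x_{out})\|\ge\frac12\cos\frac12>\frac13$.

\textbf{The losses.} Let $\chi$ be the indicator of $[0,1)^d$, convolved with a smooth probability density of small support. Then $\sum_{j\in\mathbb Z^d}\chi(y-j)=1$. Take the support so small that, with probability at least $1-1/(10d)$, a uniform point of the unit cube has a neighborhood on which one term equals $1$.

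For $\xi$ uniform on $[0,1)^d$ and $h>0$, put $c_j=h(j+\xi)$ and
\[
f_\xi(x)=\sin\la e_1,x\ra+\sum_{j\in\mathbb Z^d}\chi\Bigl(\frac{x-c_j}h\Bigr)\bigl[Q(c_j)+\la\nabla Q(c_j),x-c_j\ra\bigr].
\]
The bracket equals $Q(x)-Q(x-c_j)$. Thus
\[
f_\xi(x)=\sin\la e_1,x\ra+Q(x)-h^2\psi(x/h-\xi),\qquad\psi(y)=\sum_j\chi(y-j)Q(y-j).
\]
The function $\psi$ is smooth and periodic, so the last term has a constant expectation. The gradient noise is centered and at most $h\sup\|\nabla\psi\|$. We can choose $h$, depending only on $d$ and $\sigma_g$, so that Assumption~\ref{GNoise} holds whenever $\|M\|\le C$.

A single-pass method chooses its points before the corresponding $\xi$ is drawn. With probability at least $0.95$, every evaluated point has a neighborhood on which only one term of the partition is nonzero. The value, gradient and Hessian there are determined by $\xi$ and the single product $Mc_j$. We can therefore simulate the method with at most $\ell-1$ products, stopping the simulation if this event fails.

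With probability at least $0.8$, the problem is admissible and the method fails on it. Averaging over $M$ gives an admissible problem with failure probability at least $0.8$. \qed

\subsection{Proof of Theorem~\ref{ThCurvature}}

\textbf{Directions.} Let $w=d^{-1/6}$. Two independent uniform unit vectors have absolute inner product above $w^2/2$ with probability at most $2e^{-dw^4/8}$. By a union bound, there is a set $\mathcal U$ of $\lfloor\exp(d^{1/3}/16)\rfloor$ unit vectors whose pairwise inner products are at most $w^2/2$ in absolute value.

For $y\in\B$, let $I(y)=\{u\in\mathcal U:|\la u,y\ra|\ge w\}$. The Gram matrix of $I(y)$ has norm at most $1+|I(y)|w^2/2$. Hence
\[
|I(y)|w^2\le\sum_{u\in I(y)}\la u,y\ra^2\le1+|I(y)|w^2/2.
\]
It follows that $|I(y)|\le2/w^2$, and that both the middle sum and the norm of the Gram matrix are at most $2$.

\textbf{The objective.} Let $s(x)=x/\sqrt{1+\|x\|^2}$. This map takes values in $\B$ and is $1$-Lipschitz, and its first three derivatives are bounded independently of $d$. For $u^\star\in\mathcal U$, define
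\[
f(x)=\tfrac14\|x\|^2-\tfrac12\la u^\star,s(x)\ra^2,\qquad x_0=0.
\]
The initial gap is at most $1/2$, and \eqref{LipHess} holds with an absolute constant $L$. Put $\eps=1/(20L)$.

Since $\lambda_{\min}(\nabla^2f(0))=-1/2$, every $x$ with $\|x\|\le1/(4L)$ has $\lambda_{\min}(\nabla^2f(x))\le-1/4<-\sqrt{L\eps}$. If $\|x\|>1/(4L)$ and $u^\star\notin I(s(x))$, then $\|\nabla f(x)\|\ge1/(8L)-w>\eps$ for large $d$. Success therefore requires $u^\star\in I(s(x_{out}))$.

\textbf{The losses.} Choose a smooth function $h$ with $h(t)=0$ for $|t|\le w$, $h(t)=t^2/2$ for $|t|\ge2w$, and $|h'(t)|=\cO(|t|)$. Put $h_0(t)=t^2/2-h(t)$, so that $|h_0'|=\cO(w)$. Let $\eta_{u^\star}=1$, let the other $\eta_u$ be independent uniform signs, and let $B$ be an independent Bernoulli variable with mean $w^2$. Define
\[
f_\xi(x)=\tfrac14\|x\|^2-\sum_{u\in\mathcal U}\eta_u\,h(\la u,s(x)\ra)-\frac B{w^2}\,h_0(\la u^\star,s(x)\ra).
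\]
Then $\E f_\xi=f$. Only directions in $I(s(x))$ contribute to the gradient of the sum, so the signs contribute variance $\cO(\sum_{u\in I(s(x))}\la u,s(x)\ra^2)=\cO(1)$. The last term contributes $\cO(w^2/w^2)$. Assumption~\ref{GNoise} holds with an absolute constant $\sigma_g$.

\textbf{Hardness.} Choose $u^\star$ uniformly. With probability at least $1-nw^2\ge0.95$, all $n$ Bernoulli variables vanish. Condition on this event. The observed functions are then determined by the signs, through a rule that does not involve $u^\star$.

Let $P_0$ be the law under which all signs are independent and uniform. For every $u^\star$, the true law of the signs has density at most $2^n$ with respect to $P_0$. Thus the conditional probability of success is at most
\[
\frac{2^n}{|\mathcal U|}\sum_{u\in\mathcal U}P_0\bigl(u\in I(s(x_{out}))\bigr)\le\frac{2^{n+1}}{w^2|\mathcal U|}.
\]
This tends to zero, because $(\log2)/20<1/16$. For large $d$, the average success probability is at most $1/10$. The same bound therefore holds for at least one $u^\star$. \qed

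\end{document}
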